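# The minimax cost of assuming only contemporaneously uncorrelated subjects in a semiparametric latent factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a regression with latent semiparametric factors, $n$ subjects, $T$ time points and $p$ coefficients. The errors have light tails, are uncorrelated across subjects at each time point, and have strong mixing coefficients at most $\exp(-C_1t^r)$. For every bounded, well-conditioned, time-invariant design, we show that the squared minimax error at confidence $1-e^{-\ell}\ge7/8$ is at least of order
$$\frac1{nT}\Big[p\ln^{1/r}\Big(e+\frac{n\wedge T}p\Big)+\ell\ln^{1/r}\Big(e+n\wedge\frac T\ell\Big)\Big].$$
Hence no estimator is uniformly root-$nT$ consistent, even if the factors and loadings are known. We attain the bound for $\ell$ up to a small multiple of $T^{r\wedge1}$, or of $T/\ln T$ when $r=1$, in two settings. In the first, $n$ is large, $p\le(n\wedge T)^{1-\epsilon}$, and the unknown loadings are smooth, pervasive and weakly correlated with the regressors. In the second, $p$ is arbitrary and the loadings are orthogonal to the regressors. In the first setting with fixed $p$, we also find the exact asymptotic length of the shortest fixed-length confidence interval at high confidence. A corollary gives the minimax rate for a finite-variance mean under the same mixing condition, in every dimension and for the same range of $\ell$.

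*AMS 2020 subject classifications:* primary 62C20; secondary 62H25, 62M10

*Keywords:* Latent factor model; Median of means; Minimax lower bound; Strong mixing

## 1. Introduction

Monitoring networks, time course experiments and financial panels follow many subjects over a modest number of periods. Their appeal is that a coefficient shared by $n$ subjects at $T$ time points should be estimable with error $(nT)^{-1/2}$ once the common movements have been removed [2,17]. Building on projected principal components [9], Zhang, Zhou and Wang [19] studied the model
$$y_{it}=z_{it}^\top\beta+g(x_i)^\top f_t+u_{it},\tag{1}$$
where $f_t$ is a latent factor and $g$ is a smooth function of subject covariates. They assume that $u_{1t},\dots,u_{nt}$ are uncorrelated for each $t$, have light tails, and form a strongly mixing vector process. They state deviation bounds proportional to $\sqrt{\ln(1/\delta)}$ at confidence $1-\delta$, and a normal limit on the root-$nT$ scale. Their benchmark is an oracle generalized least squares (GLS) estimator.

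In this paper, we determine how much accuracy these error assumptions allow. The obstacle is that $n^{-1/2}\sum_iu_{it}$ has bounded variance but may be as large as $\sqrt n$. Uncorrelated subjects can therefore share a rare shock. If its probability is $\pi$, the mixing condition allows it to last for about $\{\ln(1/\pi)/C_1\}^{1/r}$ periods. We prove that no estimator can avoid the resulting loss, and we identify its size.

In the literature, the closest results concern finite-variance means. For independent data, sub-Gaussian accuracy is attainable [3,6], with the sharp constant in one dimension [3] and at the optimal order in every dimension [11]. Lerasle and Oliveira [10] apply the median of means to mixing data. Wang and Tsay [18] obtain robust estimators for geometrically mixing autoregressions that are optimal up to logarithms. Doukhan, Massart and Rio [7] showed that under geometric mixing the central limit theorem needs a logarithm more than a second moment. That phenomenon underlies our example, but their result concerns the sample mean. Nagaraj et al. [16] prove lower bounds proportional to a Markov mixing time, whereas our loss grows although the mixing rate is fixed. Under higher moments, Ziemann et al. [21] show that blocking need not reduce the rate. For panels, the difficulties studied in [1,20] come from weak factors, while ours persist with observed factors.

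To our knowledge, the sharp logarithmic factor, its dependence on dimension and confidence, and its exact constant are new, both for (1) and for mean estimation. The upper bounds rest on a dimension-free median-of-means inequality that requires only strong mixing (Lemma 5).

Section 2 introduces the problem and an estimator. Section 3 gives the rates and Section 4 the exact constant. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2. Methodology

### 2.1. The model and the minimax radius

Write (1) as
$$y_t=Z_t\beta+Gf_t+u_t,\qquad t\in\{1,\dots,T\},$$
where $Z_t$ is $n\times p$ and the $n\times K$ matrix $G$ has rows $g(x_i)^\top$. We treat $Z_t$ and $x_i$ as nonrandom. Fix $M\ge3$ and $C_1,r>0$. Let $\alpha(t)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\sigma(f_s,u_s:s\le0)$ and $B\in\sigma(f_s,u_s:s\ge t)$.

**Condition 1.** The process $(f_t,u_t)_{t\in\mathbb Z}$ is strictly stationary and centered, and:

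(i) $\operatorname{Var}(f_t)=I_K$, and $\operatorname{Var}(u_t)$ is diagonal with entries at most one;

(ii) $\alpha(t)\le\exp(-C_1t^r)$ for all $t\ge1$;

(iii) every coordinate $X$ of $(f_t,u_t)$ satisfies $\Pr(|X|>x)\le2e^{-x/M}$ for $x>0$.

Up to the scale of $u_t$, this follows from Conditions 1 and 7 of [19]. The errors in our lower bounds also satisfy those two conditions as stated there. We do not impose the sample normalization of the factors in Condition 2 of [19]. It has no bearing on the lower bound arguments, which remain valid conditionally on the factors.

Let $\beta$ range over $\mathbb R^p$, $G$ over a given nonempty set $\mathcal G$, and the law of $(f_t,u_t)$ over those satisfying Condition 1. For a given design, the minimax radius is
$$R(\delta)=\inf\big\{x:\ \text{some }\hat\beta\text{ satisfies }\sup\Pr(\|\hat\beta-\beta\|>x)\le\delta\big\}.$$
Throughout, $0<\delta\le1/8$, $\ell=\ln(1/\delta)$, and
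$$L(x)=\{\ln(e+x)\}^{1/r},\qquad \Lambda(T)=\begin{cases}T^r,&r<1,\\ T/\ln(eT),&r=1,\\ T,&r>1.\end{cases}$$

### 2.2. Projection-based block estimation

Let $\bar Z=T^{-1}\sum_tZ_t$, and let the columns of $Q$ be an orthonormal basis of its column space. Let $W$ be an $n\times J$ matrix whose orthonormal columns span a fixed set of basis functions evaluated at the $x_i$. For a $p\times J$ matrix $\Gamma$, put
$$A_\Gamma=Q^\top-\Gamma W^\top.$$
A suitable $\Gamma$ removes the factors. The use of a few weighted averages as factor proxies comes from [8,17].

For $\gamma\in(0,1/2)$ and nonnegative $a_1,\dots,a_k$, let $\mathrm q_\gamma(a_j)$ be the smallest number exceeded by at most $\gamma k$ of the $a_j$. We use $k$ disjoint time intervals $I_1,\dots,I_k$ of common length $m$, called *$\gamma$-blocks*. They are constructed in Lemma 4 and cover at least $(1-\gamma)T$ time points. A bar with subscript $j$ denotes an average over $I_j$.

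**Algorithm 1.**

*Input:* the data, $W$, $\delta$, and the constants $M,C_1,r$.

1. Let $k$ be the smallest power of two with $k\ge\ell+1$. Form $k$ $\gamma$-blocks with $\gamma=1/(32M^2)$.
2. Put $s^2=L(n\wedge m)/m$ and $\rho=1/\ln(e+n)$. For a real sequence $a=(a_t)$, define
$$|a|_j=\Big(\frac1m\sum_{t\in I_j}a_t^2\Big)^{1/2}+\frac{|\bar a_j|}{s}.$$
3. Over $b\in\mathbb R^p$ and $\|\Gamma\|\le\rho$, minimize to within one the criterion
$$\mathcal C(b,\Gamma)=\sup_{\|w\|=1}\mathrm q_\gamma\Big(\big|\{w^\top A_\Gamma(y_t-Z_tb)\}_t\big|_j\Big).$$

*Output:* the approximate minimizer $(\hat\beta,\hat\Gamma)$.

The criterion is continuous, so the output can be chosen measurably from a countable dense set.

## 3. Theoretical properties

### 3.1. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_{\min}(A)=\min_{\|v\|=1}\|Av\|$.

**Condition 2.** $\max_t\|Z_t\|\le M\sqrt n$ and $\sigma_{\min}(\bar Z)\ge\sqrt n/M$.

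**Condition 3.** $K$, $J$ and $\nu\in[0,1/2)$ are fixed. Every $G\in\mathcal G$ satisfies $\sigma_{\min}(W^\top G)\ge\sqrt n/M$ and $\|Q^\top G\|\le Mn^\nu$.

**Condition 4.** $Z_t=Z$ for all $t$, and the entries of $Z$ are at most $M$ in absolute value.

Condition 2 is Condition 6(i) of [19] together with a bound at each time point. The first inequality in Condition 3 holds with a large fixed $J$ for pervasive and smooth loadings, as in Conditions 3 and 5 there. The second follows from Condition 6(ii) there, whose exponent we call $\nu$. Condition 4 covers an intercept and bounded subject characteristics.

Unless stated otherwise, positive constants $c,c_0,C$ depend only on $M,C_1,r,K,J$.

### 3.2. Statistical limits and guarantees

**Theorem 1.** *Under Conditions 1, 2 and 4, for all $n,T,p,\delta$ and $\mathcal G$,*
$$R(\delta)^2\ge\frac c{nT}\Big\{pL\Big(\frac{n\wedge T}p\Big)+\ell L\Big(n\wedge\frac T\ell\Big)\Big\}.\tag{2}$$
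*This remains true if $G$ and the factors are revealed, $\operatorname{Var}(u_t)=I_n$, and the $u_{it}$ are uniformly sub-Gaussian.*

The next result allows time-varying regressors and any $p$.

**Theorem 2.** *Suppose that Conditions 1–3 hold, $n\ge n_0(M,\nu)$ and $\ell\le c_0\Lambda(T)$.*

(i) *With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\|\hat\beta-\beta\|^2\le C\,\frac{p+\ell}{nT}\,L\Big(n\wedge\frac T\ell\Big).$$

(ii) *Suppose also that, for some $M_1\ge1$,*
$$\operatorname{Var}\Big(\sum_{t=1}^ma^\top u_t\Big)\le M_1m\|a\|^2\quad\text{for all }a\text{ and }m.\tag{3}$$
*Then Algorithm 1 with $s^2=1/m$ satisfies the same bound without the factor $L$, with $C$ depending also on $M_1$.*

Under Condition 4, part (i) matches (2) whenever $p\le(n\wedge T)^{1-\epsilon}$ for a fixed $\epsilon>0$. In particular, for fixed $p$ and $\delta$,
$$R(\delta)\asymp\frac{\{\ln(n\wedge T)\}^{1/(2r)}}{\sqrt{nT}}\qquad\text{as }n\wedge T\to\infty.$$

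**Remark 1.** For fixed $p$ and $\nu=0$, Proposition 5 of [19] states a squared error of order $\ell/(nT)$, and Theorem 4 there implies root-$nT$ consistency. By Theorem 1, neither conclusion holds uniformly over the stated error laws, for any estimator. The source of the difference is equation (5) of [19], which treats the time averages of different subjects as uncorrelated.

**Remark 2.** One may strengthen the assumption so that subjects are uncorrelated at all leads and lags. Then (3) holds by the covariance inequality (4) below. It also holds if $\sup_{\|a\|=1}\mathrm E|a^\top u_t|^\kappa$ is bounded for some $\kappa>2$. In both cases Theorem 2(ii) gives the order $(p+\ell)/(nT)$, which is optimal already for Gaussian errors. Uncorrelatedness at all lags does not give oracle GLS this guarantee, as part (iii) of Proposition 1 shows.

When the loadings are orthogonal to the regressors, (2) is sharp in every dimension.

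**Theorem 3.** *Suppose that Conditions 1, 2 and 4 hold, $Z^\top G=0$ for all $G\in\mathcal G$, and $\ell\le c_0\Lambda(T)$. Then, for all $p\le n$,*
$$R(\delta)^2\asymp\frac1{nT}\Big\{pL\Big(\frac{n\wedge T}p\Big)+\ell L\Big(n\wedge\frac T\ell\Big)\Big\}.$$

The proof also gives the counterpart under strong mixing of the theorem of Lugosi and Mendelson [11], for covariances bounded by the identity.

**Corollary 1.** *Consider $T$ consecutive observations from a strictly stationary sequence in $\mathbb R^p$ with covariance at most $I_p$ and mixing coefficients at most $\exp(-C_1t^r)$. For every $p$ and every $\ell\le c_0\Lambda(T)$, the squared minimax radius for the mean is of order*
$$\{pL(T/p)+\ell L(T/\ell)\}/T.$$

The last result of this section treats extreme confidence levels and the GLS benchmark. Parts (ii) and (iii) adapt arguments of [6] and [3], respectively.

**Proposition 1.** *Suppose that Conditions 1, 2 and 4 hold and $n\ge CT/\delta$.*

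(i) *If $\delta\le\exp(-C_1T^r)/(42T)$, then $R(\delta)^2\ge c/(nT\delta)$.*

(ii) *If $\ell\ge2T$, then $R(\delta)^2\ge c\,\delta^{-1/T}/n$.*

(iii) *Let $p=1$ and $Z^\top G=0$. There are errors, independent over time, for which oracle GLS has squared error at least $c/(nT\delta)$ with probability greater than $\delta$.*

By (i) and (ii), the range $\ell\le c_0\Lambda(T)$ in Theorem 3 has the largest possible order when $r\ne1$.

## 4. Inference

Fix a nonzero $a\in\mathbb R^p$, and define $R_a(\delta)$ like $R(\delta)$ with the loss $|a^\top(\hat\beta-\beta)|$. It is the smallest half-length of a fixed-length confidence interval for $a^\top\beta$ with uniform coverage $1-\delta$. Put $\sigma_a^2=a^\top(Z^\top Z)^{-1}a$.

**Theorem 4.** *Suppose that Conditions 1–4 hold and $p$ is fixed. If $n\to\infty$, $\ell\to\infty$ and $\ell=o\{\Lambda(T)\}$, then*
$$R_a(\delta)=\{1+o(1)\}\,\sigma_a\sqrt{\frac{2\ell L_*}T},\qquad L_*=\Big\{\frac1{C_1}\ln\Big(n\wedge\frac T\ell\Big)\Big\}^{1/r}.$$

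With independent standard normal errors and a known factor component, the corresponding half-length is asymptotic to $\sigma_a\sqrt{2\ell/T}$. Under Condition 1, the $T$ time points are therefore worth asymptotically $T/L_*$ independent ones.

## 5. Discussions

Under contemporaneous uncorrelatedness and mixing, a logarithmic loss is unavoidable for time-invariant regressors. An additional assumption such as (3) removes it. We do not claim that every time-varying design suffers the loss.

Three limitations remain. For $r=1$, we do not determine the radius when $\ell$ lies between the orders $T/\ln T$ and $T$. For loadings correlated with the regressors, our bounds may differ by a logarithmic factor when $p\ge(n\wedge T)^{1-o(1)}$. Finally, the estimators use $\delta$ and the constants in the conditions, and we make no claim about their computational cost.

## 6. Proofs of main theorems and technical results

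Let $\|V\|_{\max}$ be the largest absolute entry of a matrix $V$. We use the covariance inequality of Dehling and Philipp [5]. If $X$ and $Y$ are centered, take values in a separable Hilbert space, and generate $\sigma$-fields with strong mixing coefficient $\alpha$, then for $2<\kappa\le\infty$,
$$|\mathrm E\langle X,Y\rangle|\le C\alpha^{1-2/\kappa}\|X\|_{L^\kappa}\|Y\|_{L^\kappa},\tag{4}$$
where $C$ is an absolute constant.

### 6.1. Proof of the main results

#### 6.1.1. The least favorable errors

Take an $n\times d$ matrix $V$ with $\|V\|\le1$, an integer $h\ge1$, $q\in(0,1/d]$ and $\tau\in[-1,1]^d$. Let $\zeta_t$, $t\in\mathbb Z$, be i.i.d. vectors in $\mathbb R^d$. For each $i\le d$, $\zeta_t$ equals $\pm q^{-1/2}$ times the $i$th coordinate vector with probability $q(1\pm\tau_i)/2$. Otherwise it is zero. Thus $\mathrm E\zeta_t=\sqrt q\,\tau$ and $\operatorname{Var}(\zeta_t)=I_d-q\tau\tau^\top$. Define
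$$u_t=\frac V{\sqrt h}\sum_{i=0}^{h-1}(\zeta_{t-i}-\sqrt q\,\tau)+e_t,\qquad e_t\overset{\text{iid}}\sim N\big(0,\ I_n-VV^\top+qV\tau\tau^\top V^\top\big).\tag{5}$$
Let $f_t$ be i.i.d. $N(0,I_K)$, and let the sequences $\zeta$, $e$ and $f$ be independent.

**Lemma 1.** *Suppose that $2\|V\|_{\max}\sqrt{h/q}\le1$, and that either $h=1$ or $3dqh\le\exp(-C_1h^r)$. Then Condition 1 holds and $\operatorname{Var}(u_t)=I_n$. Moreover, $\Pr(|u_{it}|>x)\le\exp\{-(x/b_1)^2\}$ for all $x>0$ and an absolute constant $b_1$.*

**Proof.** Stationarity, the mean and the covariance follow from (5).

Each coordinate of the first term in (5) is at most $2\|V\|_{\max}\sqrt{h/q}\le1$ in absolute value. Also $(VV^\top)_{ii}\le dq/(4h)\le1/4$. So $u_{it}$ is a variable bounded by one plus an independent normal variable with variance in $[3/4,1]$. For a standard normal $\xi$,
$$\mathrm Ee^{|u_{it}|/3}\le e^{1/3}\mathrm Ee^{|\xi|/3}<2,$$
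which gives Condition 1(iii). The density of $u_{it}$ is bounded below on $[-4,4]$ by an absolute constant, and $\Pr(|u_{it}|>x)\le e^{-(x-1)^2/2}$ for $x\ge4$. These two facts give the last assertion.

Now let $A$ be an event up to time $0$ and $B$ an event from time $t\ge1$ on. If $t\ge h$, they are independent. Otherwise they share fewer than $h$ of the innovations $\zeta$. Replacing the shared innovations by zero produces independent events, which agree with $A$ and $B$ outside a set of probability at most $dqh$. Hence $\alpha(t)\le3dqh\le\exp(-C_1t^r)$. □

#### 6.1.2. Proof of main theorems

**Proof of Theorem 1.** Fix $\epsilon\in(0,1/4]$. For this theorem $\epsilon=1/4$ suffices. Suppose that $\|V\|_{\max}\le M'/\sqrt n$ and $dN\le n\wedge T$, and put
$$q=\frac{N^{\epsilon-1}}d,\qquad h=\Big\lfloor\Big\{\frac{(1-2\epsilon)\ln N}{C_1}\Big\}^{1/r}\Big\rfloor,\qquad T'=T+h-1.$$
Let $N$ exceed a large constant $N_0(\epsilon,M',C_1,r)$. Then $1\le h\le\epsilon T$, and
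$$3dqh\le N^{2\epsilon-1}\le\exp(-C_1h^r),\qquad 2\|V\|_{\max}\sqrt{h/q}\le2M'\sqrt{hN^{-\epsilon}}\le1.$$
So Lemma 1 applies. Pair the errors (5) with the coefficient $\beta_\tau$ defined by $Z\beta_\tau=\sqrt{hq}\,V\tau$. Then
$$y_t=Gf_t+h^{-1/2}V\sum_{i=0}^{h-1}\zeta_{t-i}+e_t.$$
The data are thus a function, not depending on $\tau$, of $T'$ innovations $\zeta$ and of $(e_t,f_t)_{1\le t\le T}$. We reveal all these variables to the estimator.

*Step 1: the confidence term.* Take $d=1$, $N=n\wedge(T/\ell)\ge N_0$ and $V=Zb/\|Zb\|$, where $b$ is the first coordinate vector. We may use $M'=M^2$. For $0<\ell_0\le\ell$, define $\tau_0>0$ by $T'q\tau_0^2=2\ell_0$. Then $\tau_0^2\le2N^{-\epsilon}$.

Let $P_\pm$ be the laws of the revealed variables for $\tau=\pm\tau_0$. They give the same law to $e_t$. Let $P_0$ keep that law of $e_t$ and use $\tau=0$ for the innovations. Under $P_0$, the variable $\ln(dP_0/dP_\pm)$ has mean
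$$-\tfrac12T'q\ln(1-\tau_0^2)\le(1+\epsilon)\ell_0$$
and variance at most $T'q\ln^2(1-\tau_0)\le4\ell_0$. By Chebyshev's inequality, it exceeds $(1+\epsilon)\ell_0+4\sqrt{\ell_0}$ with probability at most $1/4$.

Any test between $P_+$ and $P_-$ makes one of its two decisions with $P_0$-probability at least $1/2$. One of its error probabilities is therefore at least
$$\tfrac14\exp\{-(1+\epsilon)\ell_0-4\sqrt{\ell_0}\}.\tag{6}$$
The two coefficients are
$$\beta_\pm=\pm\sqrt{2\ell_0h/T'}\;b/\|Zb\|.\tag{7}$$
Since $\ell\ge\ln8$, the choice $\ell_0=\ell/400$ makes (6) greater than $\delta$. Hence
$$R(\delta)^2\ge\|\beta_+\|^2\ge c\,\ell L(N)/(nT).$$

*Step 2: the dimension term.* Suppose that $p\ge16$ and $N=(n\wedge T)/p\ge N_0$. Take $d=p$ and $V=Z/(2M\sqrt n)$. Define $\tau_0$ by $T'q\tau_0^2=1/100$, so that $\tau_0^2\le N^{-\epsilon}$. By the Varshamov–Gilbert lemma [12, Lemma 4.7], the set $\{\pm\tau_0\}^p$ contains at least $e^{p/8}$ vectors that pairwise differ in at least $p/4$ coordinates.

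Let $P_\tau$ be the law of the revealed variables. For covariance matrices $\Sigma,\Sigma'\succeq I/2$ with difference $\Delta$, the symmetrized Kullback–Leibler divergence of the centered normal laws is
$$\tfrac12\operatorname{tr}(\Delta\Sigma^{-1}\Delta\Sigma'^{-1})\le2\|\Delta\|_{\mathrm F}^2.$$
Each innovation contributes at most $q\|\tau\|^2$ to the divergence from $\tau=0$. As $p\le T$,
$$\mathrm{KL}(P_\tau\,\|\,P_{\tau=0})\le T'q\|\tau\|^2+2T(q\|\tau\|^2)^2\le3p/100.$$
By Fano's inequality, every rule for identifying $\tau$ has maximal error probability at least
$$1-\frac{3p/100+\ln2}{p/8}>\frac18.$$
The coefficients $\beta_\tau=\sqrt{hq}\,\tau/(2M\sqrt n)$ have pairwise squared distances at least $hp/(400M^2nT')$. Hence $R(\delta)^2\ge c\,pL(N)/(nT)$.

*Step 3: the remaining cases.* Take i.i.d. $N(0,I_n)$ errors. Step 1 applies to opposite coefficients with $T\|Z\beta_\pm\|^2=2\ell_0$, because the log likelihood ratio then has mean $\ell_0$ and variance $2\ell_0$. Step 2 applies to coefficients with entries $\pm(10M\sqrt{nT})^{-1}$. Together they give $R(\delta)^2\ge c(p+\ell)/(nT)$ for all $n,T,p$. This covers either term of (2) when its $N$ is below $N_0$.

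Finally, for $p<16$, the dimension term follows from the confidence term at $\delta=1/8$ and from $R(\delta)\ge R(1/8)$. □

**Proof of Theorem 2.** We have $\ell\le k\le3\ell$ and $T/(2k)\le m\le T/k$. Decreasing $c_0$ makes $m$ larger than any prescribed constant. Let $\Gamma_0=Q^\top G(W^\top G)^+$, where $+$ denotes the Moore–Penrose inverse. Then $A_{\Gamma_0}G=0$, and for $n\ge n_0$,
$$\|\Gamma_0\|\le M^2n^{\nu-1/2}\le\rho\le1/(2M^2).$$

By Lemma 3 in part (i), and by (3) in part (ii), $\mathrm E|a^\top u|_j\le C\|a\|$ for every $a\in\mathbb R^n$. Put $\omega=\sqrt{1+p/k}$. Apply Lemma 5 to the seminorms $v\mapsto|v^\top(Q,W)^\top u|_j$ on $\mathbb R^{p+J}$. With probability at least $1-e^{-k}$, for every unit $w$ and every $\|\Gamma\|\le\rho$, all but at most $\gamma k$ blocks satisfy
$$|w^\top A_\Gamma u|_j\le C\omega.\tag{8}$$

Let $S_j=m^{-1}\sum_{t\in I_j}f_tf_t^\top$. By (4), the variable $\|\bar f_j\|+\|S_j-I_K\|$ has mean at most $C/\sqrt m$. Apply Lemma 5 in dimension one. With probability at least $1-e^{-k}$, all but at most $\gamma k$ blocks satisfy
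$$\|\bar f_j\|+\|S_j-I_K\|\le C/\sqrt m\le1/2.\tag{9}$$
Work on both events, whose intersection has probability at least $1-\delta$.

By (8), $\mathcal C(\hat\beta,\hat\Gamma)\le\mathcal C(\beta,\Gamma_0)+1\le C\omega$. Put
$$\Delta=\sqrt n(\beta-\hat\beta),\qquad H_t=A_{\hat\Gamma}Z_t/\sqrt n,\qquad D=A_{\hat\Gamma}G.$$
Then $\|H_t\|\le2M$, and
$$A_{\hat\Gamma}(y_t-Z_t\hat\beta)=H_t\Delta+Df_t+A_{\hat\Gamma}u_t.$$
For each unit $w$, all but at most $3\gamma k$ blocks therefore satisfy both (9) and
$$\big|\{w^\top(H_t\Delta+Df_t)\}_t\big|_j\le C\omega.\tag{10}$$

On any such block, the root mean square part of (10) gives $\|D^\top w\|/\sqrt2\le C\omega+2M\|\Delta\|$. Since $w$ is arbitrary,
$$\|D\|\le C(\omega+\|\Delta\|).\tag{11}$$
The mean part of (10), together with $s\ge m^{-1/2}$, then gives
$$|w^\top\bar H_j\Delta|\le C\omega s+C\|\Delta\|/\sqrt m.$$

At most $4\gamma T$ time points lie outside these blocks. Averaging over all $t$ and taking the supremum over $w$, we obtain
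$$\Big\|\frac1T\sum_tH_t\Delta\Big\|\le C\omega s+\Big(\frac C{\sqrt m}+\frac1{4M}\Big)\|\Delta\|.$$
By Condition 2, the left side is at least $(1/M-\rho M)\|\Delta\|\ge\|\Delta\|/(2M)$. For large $m$ it follows that $\|\Delta\|\le C\omega s$. Substituting the two choices of $s$ proves both parts. □

**Proof of Theorem 3.** Only the upper bound is needed. Write $X_t=Q^\top y_t=\theta+\eta_t$, where $\theta=Q^\top Z\beta$ and $\eta_t=Q^\top u_t$. Then $\operatorname{Var}(\eta_t)\preceq I_p$. By Condition 2, it suffices to estimate $\theta$ with error $C\varrho$, where
$$\varrho^2=\frac1T\Big\{pL\Big(\frac{n\wedge T}p\Big)+\ell L\Big(n\wedge\frac T\ell\Big)\Big\}.$$
Take $k$ as in Algorithm 1, and use $\gamma$-blocks with $\gamma=1/4$.

Set $\lambda=\infty$ if $n\le T$. Otherwise set $\lambda^2=C_2(T+p)$ for a large constant $C_2$. Let $\psi$ be the Euclidean projection onto the centered ball of radius $\lambda$, and let $\Psi_j(\vartheta)$ be the average of $\psi(X_t-\vartheta)$ over $I_j$. Choose $\hat\theta$ to minimize, to within $\varrho$,
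$$\mathcal C'(\vartheta)=\sup_{\|w\|=1}\mathrm q_{1/4}\big(|w^\top\Psi_j(\vartheta)|\big).$$

Let $\mu=\mathrm E\psi(\eta_t)$. By the Cauchy–Schwarz and Markov inequalities,
$$\|\mu\|\le\sup_{\|w\|=1}\mathrm E\big[|w^\top\eta_t|\,1\{\|\eta_t\|>\lambda\}\big]\le\sqrt p/\lambda\le\varrho.$$
The vectors $Y_t=\psi(\eta_t)-\mu$ have covariance at most $I_p$. If $n\le T$, then $\|Y_t\|_{L^4}^2\le\|u_t\|_{L^4}^2\le Cn$. If $n>T$, then $\|Y_t\|\le2\lambda$. In both cases, (4) gives
$$|\mathrm E\langle Y_0,Y_t\rangle|\le C(p+n\wedge T)\exp(-C_1t^r/2).$$
Lemmas 2 and 3 now yield, for unit $w$,
$$\mathrm E\|\bar Y_j\|^2\le\frac{Cp}mL\Big(\frac{n\wedge T}p\Big),\qquad \mathrm E|w^\top\bar Y_j|\le C\sqrt{\frac{L(n\wedge m)}m}.$$
Lemma 5, applied to $w\mapsto|w^\top\bar Y_j|$, shows that $\mathcal C'(\theta)\le C\varrho$ with probability at least $1-e^{-k}$. On this event $\mathcal C'(\hat\theta)\le C\varrho$ as well.

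The proportion of $t\in I_j$ with $\|\eta_t\|>\lambda/2$ has mean at most $4/C_2$. Take $C_2$ large and apply Lemma 5 in dimension one. With probability at least $1-e^{-k}$, this proportion is at most $1/2$ on all but at most $k/4$ blocks.

Write $\hat\theta=\theta+xw$ with $x\ge0$ and $\|w\|=1$. On the two events, some block has proportion at most $1/2$ and satisfies $|w^\top\Psi_j(\theta)|+|w^\top\Psi_j(\hat\theta)|\le C\varrho$. Projection onto a convex set is a monotone map, so $v\mapsto w^\top\psi(\eta_t-vw)$ is nonincreasing. It has slope $-1$ on $[0,\lambda/2]$ when $\|\eta_t\|\le\lambda/2$. Thus
$$\tfrac12\min(x,\lambda/2)\le w^\top\{\Psi_j(\theta)-\Psi_j(\hat\theta)\}\le C\varrho.$$

Since $L(v)\le C(1+v)$, we have $\varrho^2\le C(1+p/T)\le C\lambda^2/T$. Moreover, $T\ge\ell/c_0$ is large. The minimum is therefore $x$, and $x\le C\varrho$. □

**Proof of Corollary 1.** The preceding argument for $n>T$ uses only stationarity, mixing and the covariance bound. It gives the upper bound.

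For the lower bound, let $n\ge T\vee p$ be a power of two, let $Z$ consist of $p$ columns of a Hadamard matrix, and let $G=0$. The sequence $Z^\top y_t/\sqrt n$ belongs to the stated class and has mean $\sqrt n\beta$. Apply Theorem 1. □

**Proof of Proposition 1.** Use (5) with $d=1$, $\tau=0$, and $V$ as in Step 1 of the proof of Theorem 1. Lemma 1 applies to each choice of $(h,q)$ below.

(i) Take $h=T$, $q=7\delta$ and $Z\beta_\pm=\mp V/\sqrt{qT}$. Let $E_\pm$ be the event that $\zeta_1=\pm q^{-1/2}$ and the other $2T-2$ relevant innovations vanish. These events have the same probability, which is at least $q(1-2Tq)/2>2\delta$. The data have the same conditional law under $\beta_+$ given $E_+$ as under $\beta_-$ given $E_-$. So every test has an error probability greater than $\delta$, and $R(\delta)\ge\|\beta_+\|$.

(ii) Take $h=1$, $q=6\delta^{1/T}\le1$ and $Z\beta_\pm=\mp V/\sqrt q$. Repeat the argument with the events that all $T$ innovations equal $\pm q^{-1/2}$. Each has probability $3^T\delta>2\delta$.

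(iii) Take $h=1$ and $q=4\delta/T$. The time average of $y_t$ has covariance $(GG^\top+I_n)/T$, so GLS coincides with ordinary least squares. Its error is $\sum_t\zeta_t/(T\|Z\|)$. With probability at least $4\delta(1-4\delta)>\delta$, exactly one innovation is nonzero. The squared error is then $1/(4T\delta\|Z\|^2)$. □

**Proof of Theorem 4.** *Lower bound.* Use Step 1 of the proof of Theorem 1 with $b=(Z^\top Z)^{-1}a$, $M'=M^2\sqrt p$ and $\ell_0=(1-2\epsilon)\ell$. Since $\ell\to\infty$, (6) eventually exceeds $\delta$. As $a^\top b/\|Zb\|=\sigma_a$, (7) gives
$$R_a(\delta)\ge\sigma_a\sqrt{2\ell_0h/T'}.$$
Here $h\sim(1-2\epsilon)^{1/r}L_*$ and $T'\le(1+\epsilon)T$. Let $\epsilon\downarrow0$.

*Upper bound.* Run Algorithm 1 at level $\delta/2$. By Theorem 2 and (11), there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which
$$\|\Delta\|\le C\sqrt{\ell L_*/T}=o(1),\qquad\|D\|\le C.$$
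Let $w$ be the unit vector with $w^\top Q^\top Z=a^\top/\sigma_a$. The observable residuals $X_t=w^\top A_{\hat\Gamma}(y_t-Z\hat\beta)$ satisfy
$$X_t=\theta+w^\top Q^\top u_t+w^\top(Df_t-\hat\Gamma W^\top u_t),$$
where $\theta=w^\top A_{\hat\Gamma}Z(\beta-\hat\beta)$. On $\mathcal E$,
$$|\theta-a^\top(\beta-\hat\beta)/\sigma_a|\le\rho M\|\Delta\|=o\big(\sqrt{\ell L_*/T}\big).\tag{12}$$

Fix $\epsilon\in(0,1/10)$. Let $k$ now be the power of two in $[2\ell/\epsilon,4\ell/\epsilon)$. Take new blocks from Lemma 4 with parameters $\epsilon^2/4$ and $B=1$. Put $x=\sqrt{2\ell/k}$ and $s=\sqrt{L_*/m}$. Then $\epsilon/2<x^2\le\epsilon$ and $\ln(n\wedge m)\sim\ln\{n\wedge(T/\ell)\}$.

Write $w^\top Q^\top\bar u_j=\eta_j'+\eta_j''$ as in Lemma 3, and set
$$\xi_j=\eta_j'/s,\qquad \xi_j'=\big(|\eta_j''|+C\|\bar f_j\|+\rho\|W^\top\bar u_j\|\big)/s.$$
These variables depend only on block $j$, and $|(\bar X_j-\theta)/s-\xi_j|\le\xi_j'$ on $\mathcal E$. Since $L_*\to\infty$ and $\rho\to0$, Lemma 3 and (4) give, uniformly over the model,
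$$\mathrm E\xi_j=0,\qquad\mathrm E\xi_j^2\le1+o(1),\qquad\mathrm E\xi_j'=o(1).$$

We apply Catoni's influence function [3] to the block means; see [15] for M-estimation based on block statistics. Let $\phi$ be odd, equal to $-\ln(1-v+v^2/2)$ on $[0,1]$ and to $\ln2$ on $[1,\infty)$. It is nondecreasing, $e^\phi$ is 2-Lipschitz, and $e^{\phi(v)}\le1+v+v^2/2$. Let $\hat\theta$ be the smallest zero of
$$\vartheta\mapsto\sum_j\phi\{x(\bar X_j-\vartheta)/s\}.$$

Put $x'=(1+2\epsilon)x$ and $\chi_j=\phi\{x(\xi_j+\xi_j'-x')\}$. On $\mathcal E$, the inequality $\hat\theta\ge\theta+x's$ implies $\sum_j\chi_j\ge0$. Because $x'^2\le3\epsilon/2$, eventually
$$\mathrm Ee^{\chi_j}\le1-xx'+\frac{x^2(1+x'^2)}2+o(1)\le1-\frac{(1+2\epsilon)x^2}2.$$
By Lemma 4 and Markov's inequality, eventually
$$\Pr\Big(\sum_j\chi_j\ge0\Big)\le\exp\{\epsilon^2k/4-(1+2\epsilon)\ell\}\le e^{-(1+\epsilon)\ell}\le\delta/4.$$
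The lower tail is treated symmetrically. So with probability at least $1-\delta$, $\mathcal E$ holds and
$$|\hat\theta-\theta|\le x's\le(1+3\epsilon)\sqrt{2\ell L_*/T}.$$
By (12), the estimator $a^\top\hat\beta+\sigma_a\hat\theta$ then has error at most $\{1+3\epsilon+o(1)\}\sigma_a\sqrt{2\ell L_*/T}$. Let $\epsilon\downarrow0$. □

### 6.2. Technical results

The first two lemmas control the average over one block of length $m$.

**Lemma 2.** *Let $Y_t$ be a centered stationary sequence in a Euclidean space. Suppose that $\mathrm E\|Y_t\|^2\le v$ and $|\mathrm E\langle Y_0,Y_t\rangle|\le vN\exp(-c_*t^r)$ for $t\ge1$. Then $m\mathrm E\|\bar Y_j\|^2\le CvL(N)$. As $N\to\infty$,*
$$m\mathrm E\|\bar Y_j\|^2\le\{1+o(1)\}\,v\,(c_*^{-1}\ln N)^{1/r}.$$
*The constant and the $o(1)$ term depend only on $c_*$ and $r$.*

**Proof.** Split the block sum into residue classes modulo an integer $h$. By the Cauchy–Schwarz inequality, its squared norm is at most $h$ times the sum of the squared norms of the class sums. Hence
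$$m\mathrm E\|\bar Y_j\|^2\le vh\Big[1+2N\sum_{i\ge1}\exp\{-c_*(ih)^r\}\Big].$$
Take $h=\lceil\{(1+\epsilon)c_*^{-1}\ln N\}^{1/r}\rceil$. The bracket is at most $1+2\sum_iN^{1-(1+\epsilon)i^r}$, which tends to one. As $\epsilon>0$ is arbitrary, the second claim follows. For bounded $N$, take $h=1$ to complete the first. □

**Lemma 3.** *Let $\eta_t$ be a centered, strictly stationary real sequence with variance at most one and mixing coefficients at most $\exp(-C_1t^r)$. Put $N=m$. If $\eta_t=a^\top u_t$ with $\|a\|\le1$ under Condition 1, one may instead put $N=n\wedge m$. Then $\bar\eta_j=\eta_j'+\eta_j''$, where both terms depend only on block $j$, and*
$$\mathrm E\eta_j'=0,\qquad m\mathrm E\eta_j'^2\le CL(N),\qquad\mathrm E|\eta_j''|\le2/\sqrt m.$$
*As $N\to\infty$, $m\mathrm E\eta_j'^2\le\{1+o(1)\}(C_1^{-1}\ln N)^{1/r}$ uniformly.*

**Proof.** For $N=m$, let $\eta_j'$ be the centered block average of $\eta_t1\{|\eta_t|\le\sqrt m\}$. The remainder has $L^1$ norm at most $2/\sqrt m$. By (4), the truncated sequence has covariances at most $Cm\exp(-C_1t^r)$ in absolute value. Apply Lemma 2.

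For $N=n<m$, take $\eta_j''=0$. Minkowski's inequality and $\sum_i|a_i|\le\sqrt n$ give $\|\eta_t\|_{L^\kappa}\le C_\kappa\sqrt n$ for every finite $\kappa>2$. By (4), Lemma 2 applies with $c_*=(1-2/\kappa)C_1$ and a constant multiple of $n$ in place of $N$. Take $\kappa=4$ for the first bound, and $\kappa$ arbitrarily large for the second. □

The blocks are arranged as in the Cantor-type construction of Merlevède, Peligrad and Rio [13,14]. The next two lemmas hold for any process satisfying Condition 1(ii).

**Lemma 4.** *Let $\epsilon\in(0,1/2)$ and $B\ge1$. There is $c>0$, depending only on $\epsilon,B,C_1,r$, with the following property. For every power of two $k\le c\Lambda(T)$, there are disjoint intervals $I_1,\dots,I_k\subset\{1,\dots,T\}$ of common length $m\ge(1-\epsilon)T/k$ such that*
$$\mathrm E\exp\Big(\sum_j\chi_j\Big)\le e^{\epsilon k}\prod_j\mathrm Ee^{\chi_j}$$
*whenever $\chi_j$ depends only on the process on $I_j$ and $|\chi_j|\le B$.*

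The *$\gamma$-blocks* of Section 2.2 are these intervals for $\epsilon=\gamma$ and $B=32/\gamma$.

**Proof.** A group of level zero is one interval. A group of level $i$ consists of two groups of level $i-1$, separated by
$$t_i=\Big\lceil\big\{(2^{i+1}B+\ln(1/\epsilon))/C_1\big\}^{1/r}\Big\rceil$$
unused time points. In a group of level $\log_2k$, the number of unused points is
$$U\le Ck\sum_{i=1}^{\log_2k}2^{i(1/r-1)}.$$
This is at most $Ck^{1/r}$, $Ck\ln k$ or $Ck$ when $r<1$, $r=1$ or $r>1$, respectively. For small $c$ we thus have $U+k\le\epsilon T$. Take $m=\lfloor(T-U)/k\rfloor$.

Let $X$ and $Y$ be the products of $e^{\chi_j}$ over the two halves of a group of level $i$. Both lie in $[e^{-2^{i-1}B},e^{2^{i-1}B}]$. Integrating the covariances of the indicators of their level sets gives
$$\operatorname{Cov}(X,Y)\le\alpha(t_i)e^{2^iB}\le\epsilon e^{-2^iB}\le\epsilon\,\mathrm EX\,\mathrm EY.$$
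There are $k-1$ such splits, so induction gives the factor $(1+\epsilon)^{k-1}$. □

The last lemma is a median-of-means bound that is uniform over directions. In place of the symmetrization used for independent data [11], we perturb the direction by a Gaussian vector, an idea taken from Catoni and Giulini [4].

**Lemma 5.** *Let $N_1,\dots,N_k$ be random seminorms on $\mathbb R^d$, with $N_j$ determined by the $j$th $\gamma$-block. Suppose that $\mathrm EN_j(v)\le N(v)$ for all $j$ and $v$, where $N$ is a nonrandom seminorm. Let $\xi$ be a standard normal vector in $\mathbb R^d$, and let $N^*>0$ satisfy*
$$N^*\ge\sup_{\|w\|=1}N(w)+k^{-1/2}\mathrm EN(\xi).$$
*With probability at least $1-e^{-k}$, every unit $w$ has fewer than $\gamma k$ indices $j$ with $N_j(w)>6e^{32/\gamma}N^*$.*

In dimension one, the lemma applies to nonnegative block variables $X_j$ through $N_j(v)=X_j|v|$.

**Proof.** Put $B=32/\gamma$ and $x=6e^BN^*$. Let $S(v)$ count the indices $j$ with $N_j(v)>\sqrt k\,x$, and define the random set
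$$\mathcal A=\{v:\ S(v)\ge\gamma k/4,\ N(v)\le6\sqrt kN^*\}.$$

Fix $v$ with $N(v)\le6\sqrt kN^*$. By Markov's inequality, each index is counted with probability at most $e^{-B}$. Apply Lemma 4 with $\chi_j=B\,1\{N_j(v)>\sqrt k\,x\}$, for which $\mathrm Ee^{\chi_j}\le2$. This gives
$$\Pr(v\in\mathcal A)\le(2e)^ke^{-B\gamma k/4}\le e^{-6k}.$$
By Fubini's theorem, the standard Gaussian measure of $\mathcal A$ has mean at most $e^{-6k}$.

Now fix an outcome for which the conclusion fails at some $w$, and consider the at least $\gamma k$ indices with $N_j(w)>x$. Let $v=\sqrt k\,w+\xi$. Since
$$N_j(\sqrt k\,w+\xi)+N_j(\sqrt k\,w-\xi)\ge2\sqrt kN_j(w),$$
each of these indices is counted in $S(v)$ with $\xi$-probability at least $1/2$. Hence at least a quarter of them are counted with $\xi$-probability at least $1/3$. By Markov's inequality, $N(v)>6\sqrt kN^*$ has $\xi$-probability at most $1/6$. So $\sqrt k\,w+\xi\in\mathcal A$ with $\xi$-probability at least $1/6$.

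The density of $\sqrt k\,w+\xi$ with respect to the standard Gaussian measure has second moment $e^k$. By the Cauchy–Schwarz inequality, $\mathcal A$ has standard Gaussian measure at least $e^{-k}/36$ for this outcome. Markov's inequality bounds the probability of such outcomes by $36e^{-5k}\le e^{-k}$. □
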